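# Approximate Pareto Efficiency without Function Values in Lipschitz Quasiconvex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask whether Plastria subgradients alone suffice to compute a Pareto efficient point to prescribed accuracy. They do not suffice to compare two points, or to solve the weighted-sum, Chebyshev or constraint scalarization. Nevertheless, the answer is affirmative. For $m$ essentially quasiconvex $L$-Lipschitz functions on $\mathbb R^n$ and a compact convex feasible set of diameter at most $D$, we give a deterministic projected subgradient method that returns a point at which no objective can be lowered by more than $\eta$ without raising another. The number of subgradient calls is polynomial in $m$ and $LD/\eta$, of high degree, and independent of $n$. No condition is imposed on the iterates. The subgradients must be exact and are also requested at infeasible points.

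**Keywords** Multiobjective optimization · Pareto optimality · Quasiconvex functions · Plastria subdifferential · Oracle complexity

**Mathematics Subject Classification** 65K05 · 90C26 · 90C29 · 90C60

## 1 Introduction

In multiobjective optimization, several criteria are minimized over a common feasible set. Since the criteria usually conflict, one looks for a *Pareto efficient* point, at which none can be improved except at the expense of another. Quasiconvex criteria are the standard model of convex preferences. In such models the value of a criterion may be unobservable, while the normal to its level set, which records the marginal rates of substitution, is available.

Algorithms for quasiconvex multiobjective problems include projected gradient methods [1], proximal point methods [13] and subgradient methods [3,19]. Our starting point is the method of Zhao, Köbis, Yao and Yao [19], which is based on the subdifferential of Plastria [14]. It never evaluates the objectives [19, Remark 3.1], and it aims at Pareto efficiency rather than weak efficiency. Its convergence theorem gives no rate, and it assumes that one feasible point is at least as good as every iterate in every objective.

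A Plastria subgradient remains one when it is lengthened, so in the worst case it conveys only a direction. This raises a question about the information itself: *can any method that sees only Plastria subgradients find an approximately Pareto efficient point after a bounded number of calls?*

For one objective, the matter is well understood. Normalized subgradient methods have dimension-free rates [7,9], and bisection can replace the selection of the best iterate [8]. Scheinberg and Xiong [17] recently developed near-optimal methods that use only comparisons and the normals derived from them. Weak efficiency also causes no difficulty, since it suffices to minimize a single objective. For several smooth objectives, De Santis et al. [4] obtain rates without function values, and Sampaio [15] studies oracle complexity. Both use true gradients and measure Pareto criticality.

For Pareto efficiency, the usual route is scalarization, and here this route is closed. Example 5.1 gives two convex problems with identical subgradient answers whose standard scalarizations have different solutions. In economics, it is classical that chains of tangents approximate indifference curves [16], and that Lipschitzian monotone preferences are determined by demand [10]. Chambers and Echenique [2] characterize the allocations that are efficient for *some* preferences consistent with finite data. In our problem, the objectives are not determined even up to order, and the output must be nearly efficient for *all* objectives consistent with the answers.

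We prove that, for globally Lipschitz, essentially quasiconvex objectives and a compact convex feasible set, such a point can be found with polynomially many calls, independently of the dimension (Theorem 4.1). Calls outside the feasible set are allowed. To our knowledge, no complexity bound was known for this task with two or more objectives. If $n\ge2$ and suitable level sets are bounded, a simpler method has a smaller bound and nearly dominates its starting point (Theorem 4.2).

The proof exploits the obstruction itself. Two points can be compared approximately by following a level curve, unless their normals are almost opposite. At levels where this difficulty cannot be bypassed, all observed normals are almost parallel, and the objective can be replaced by a known convex penalty. The threshold between the two regimes is unknown, so the method is run repeatedly, and a pigeonhole argument identifies a successful run.

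The paper is organized as follows. Sect. 2 develops the tools for a single function. Sect. 3 states the algorithm, and Sect. 4 contains its analysis. Sect. 5 gives two examples on the limits of subgradient information, and Sect. 6 concludes.

## 2 Preliminaries and Auxiliary Results

We write $t_+=\max\{t,0\}$, use $\preceq$ for the componentwise order, and denote the projection onto $C$ by $P_C$. For $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$, consider

$$\min_{x\in C}F(x),\tag{1}$$

where $C$ is compact and convex and a point $x_0\in C$ is given.

**Definition 2.1** Let $\eta\ge0$. A point $x\in C$ is *$\eta$-efficient* if every $y\in C$ with $F(y)\preceq F(x)$ satisfies $f_i(y)\ge f_i(x)-\eta$ for all $i$.

For $\eta=0$, this is Pareto efficiency; see [6] for notions of this kind. A weakly efficient point need not be $\eta$-efficient for small $\eta$.

A function $f$ is quasiconvex if its level sets $S_f(x)=\{y:f(y)\le f(x)\}$ are convex. It is essentially quasiconvex if, in addition, its local minimizers are global.

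**Definition 2.2** The Plastria subdifferential of $f$ at $x$, in the form used in [19], is

$$\partial^{\le}f(x)=\{s:\langle s,y-x\rangle\le f(y)-f(x)\ \text{ for all } y\in S_f(x)\}.$$

If $f:\mathbb R^n\to\mathbb R$ is essentially quasiconvex and $L$-Lipschitz, then $\partial^\le f(x)$ contains an element of norm at most $L$ for every $x$; see [14,18] and [19, Remark 3.2]. A *call* at $x\in\mathbb R^n$ returns an arbitrary such element $s$. Put $g(x)=s/\|s\|$, or $g(x)=0$ if $s=0$. Answers are stored, so $g$ is single-valued. Arithmetic is exact.

In the rest of this section, $f$ is essentially quasiconvex and $1$-Lipschitz, $\operatorname{diam}C\le1$, and $f^*=\min_Cf$. We fix an integer $M\ge1$ and put $\varepsilon=1/M$. By Definition 2.2,

$$f(y)\le f(x)\ \Longrightarrow\ 0\le f(x)-f(y)\le\langle g(x),x-y\rangle .\tag{2}$$

Consequently, for all $x,y\in\mathbb R^n$,

$$f(x)-f(y)\le\langle g(x),x-y\rangle_+,\tag{3}$$

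$$\langle g(x),y-x\rangle\ge0\ \Longrightarrow\ f(y)\ge f(x).\tag{4}$$

The first lemma combines the classical subgradient estimate [9] with the bisection device of [8].

**Lemma 2.1** *With $O(M^2\log(2M))$ calls and projections, one can find $b\in C$ with $f(b)\le f^*+\varepsilon$.*

*Proof* Let $z_0=x_0$ and $z_{t+1}=P_C(z_t-\frac\varepsilon2g(z_t))$. If $f(z_t)>f^*+\varepsilon/2$, then by (2) the step reduces the squared distance to a minimizer by at least $\varepsilon^2/4$. Hence, one of $z_0,\dots,z_{4M^2}$ has value at most $f^*+\varepsilon/2$.

Given a segment, call the oracle at its midpoint $w$. By (4), we can identify a half on which $f\ge f(w)$, and discarding it leaves the minimum over the segment unchanged. Thus, $O(\log(2M))$ calls replace two points of $C$ by one whose value exceeds the smaller of theirs by at most $\varepsilon/(8M^2)$. Merging all the $z_t$ in this way gives $b$. □

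The next lemma is a quantitative, nonsmooth version of the tangent polygon of Samuelson [16].

**Lemma 2.2** *Let $\kappa,\delta\in(0,1]$ and $R\ge1$. Suppose that $\|z-a\|\le R$ and $\|g(a)+g(z)\|\ge\kappa$. With $O(R/(\kappa\delta))$ calls, one can find $w$ such that*

$$f(a)\le f(w)\le f(a)+\delta,\qquad\|w-z\|\le3R/\kappa,$$

*and at least one of the following holds:*

$$\text{(i) }\ \langle g(z),w-z\rangle\ge0;\qquad\text{(ii) }\ \langle g(w),z-w\rangle\ge0 .$$

*Proof* Call $w$ *terminal* if (i) or (ii) holds. We may assume that $a$ is not terminal, so that $g(a)$ and $g(z)$ are unit vectors. Put

$$d=z-a,\qquad e=\frac{g(a)+g(z)}{\|g(a)+g(z)\|},\qquad B=\frac{2R}\kappa,\qquad J=\lceil4B/\delta\rceil .$$

Then $\langle g(a),e\rangle=\langle g(z),e\rangle\ge\kappa/2$. Starting from $w_0=a$, and as long as $w_t$ is not terminal, define

$$\sigma_t=-\frac{\langle g(w_t),d\rangle}{\langle g(w_t),e\rangle},\qquad v_t=d+\sigma_te,\qquad w_{t+1}=w_t+\frac{v_t}J .$$

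With $\theta_t=1-t/J$, $\tau_t=(\sigma_0+\dots+\sigma_{t-1})/J$ and $h_t=\tau_t+\theta_t\sigma_t$, we have

$$z-w_t=\theta_td-\tau_te=\theta_tv_t-h_te,\qquad z-w_{t+1}=\theta_{t+1}v_t-h_te.\tag{5}$$

Suppose that $w_t$ is not terminal, $t<J$ and $\langle g(w_t),e\rangle>0$, as is the case for $t=0$. Since $\langle g(w_t),v_t\rangle=0$, the failure of (ii) gives $h_t>0$. The failure of (i) gives $\tau_t<\theta_tB$. Hence, $\sigma_t>-B$. By (4) and (2),

$$0\le f(w_{t+1})-f(w_t)\le\langle g(w_{t+1}),v_t\rangle/J.\tag{6}$$

If $t+1=J$, then $w_{t+1}=z+h_te$ satisfies (i). So if $w_{t+1}$ is not terminal, then $t+1<J$, and (5) and (6) give

$$h_t\langle g(w_{t+1}),e\rangle>\theta_{t+1}\langle g(w_{t+1}),v_t\rangle\ge0.$$

By induction, the process is well defined and stops within $J$ steps.

For nonterminal $w_{t+1}$, we have $\langle g(w_{t+1}),v_t\rangle=(\sigma_t-\sigma_{t+1})\langle g(w_{t+1}),e\rangle$. Therefore, (6) yields

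$$0\le f(w_{t+1})-f(w_t)\le(\sigma_t-\sigma_{t+1})/J.$$

Since $\sigma_0\le B$, all $\sigma_t$ lie in $[-B,B]$, and the steps before the last raise $f$ by at most $2B/J$ in total. The last step has length at most $(R+B)/J\le2B/J$. Thus, the terminal point $w$ satisfies $0\le f(w)-f(a)\le\delta$. Finally, (5) gives $\|w-z\|\le R+B\le3R/\kappa$. □

Opposite normals can be bypassed if a transversal normal is known at a higher level. To make this precise, let $\rho(v,v')=\min\{\|v-v'\|,\|v+v'\|\}$. This function satisfies the triangle inequality.

**Definition 2.3** Fix $\gamma\in(0,1]$. A pair of points $c,c'$ is a *bridge* if $g(c),g(c')\ne0$ and $\rho(g(c),g(c'))\ge\gamma$. The *height* $H$ of a finite set $W\subset C$ is the largest of $f^*$ and the numbers $\min\{f(c),f(c')\}$, taken over all bridges in $W$.

The height is used only in the analysis and is never computed. For $\gamma,\delta\in(0,1]$, put

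$$\Lambda=\Big\lceil2\log_2\frac{48}{\gamma\delta}\Big\rceil,\qquad\mu=\frac{\delta}{4\Lambda}.\tag{7}$$

**Proposition 2.1** *Let $W\subset C$ be finite, with height $H$, and let $a,z\in C$. With $O(\#W+\gamma^{-2}\delta^{-2})$ calls, one can either*

(a) *accept $z$, in which case $\min\{f(z),H\}\le f(a)+\delta$; or*

(b) *find a unit vector $s$ with $\langle s,z-y\rangle\ge\mu$ for all $y\in S_f(a)$.*

*Proof* We first show that one can either accept $z$ or find $w$ with

$$f(a)\le f(w)\le f(a)+\frac\delta2,\qquad\langle g(w),z-w\rangle\ge0,\qquad\|w-z\|\le\frac{576}{\gamma^2\delta}.\tag{8}$$

If $g(a)=0$, take $w=a$. Otherwise, put $R=3/\gamma$ and $\kappa=\gamma\delta/24$. Consider each $c\in W$ with $g(c)\ne0$ and $\rho(g(c),g(a))\ge\gamma/2$. Let $e$ be the normalized component of $g(c)$ orthogonal to $g(a)$. Then

$$\langle g(c),e\rangle=\tfrac12\|g(c)-g(a)\|\,\|g(c)+g(a)\|\ge\gamma/3 .$$

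By (4), $f(a+Re)\ge f(c)$, and $f(a+te)\ge f(a)$ for all $t$. Call $t\in[0,R]$ *flat* if $\langle g(a+te),e\rangle\le\kappa$. The value $0$ is flat, and (3) gives $f(a+te)\le f(a)+\delta/8$ for every flat $t$.

Suppose that $R$ is flat for every such $c$. Each bridge contains such a point, so $H\le f(a)+\delta/8$, and we accept $z$.

Otherwise, fix $c$ for which $R$ is not flat. Bisection finds a nonflat $t$ within $\delta/8$ of a flat value. The point $a'=a+te$ satisfies

$$f(a)\le f(a')\le f(a)+\delta/4,\qquad\|g(a')-g(a)\|>\kappa.$$

Hence, some $\tilde a\in\{a,a'\}$ has $\|g(\tilde a)+g(z)\|\ge\kappa/2$. Apply Lemma 2.2 to $\tilde a$ and $z$, with $(4/\gamma,\kappa/2,\delta/4)$ in place of $(R,\kappa,\delta)$. In case (i), $f(z)\le f(w)\le f(a)+\delta/2$, and we accept. In case (ii), we have (8).

Given (8), let $z_j=z+2^{-j}(w-z)$ for $0\le j\le\Lambda$. By (4), $f(z_j)\ge f(a)$. If $\langle g(z_j),z-z_j\rangle\ge\mu$ for some $j\ge1$, then $s=g(z_j)$ satisfies (b) by (2). If not, then (3) and the identity $z_j-z_{j-1}=z-z_j$ give $f(z_j)\le f(z_{j-1})+\mu$ for all $j\ge1$. Consequently,

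$$f(z)\le f(w)+\Lambda\mu+2^{-\Lambda}\|w-z\|\le f(a)+\delta,$$

and we accept. □

The last tool groups points by value. Points of equal value may fall into different classes, but the number of classes is bounded independently of the number of points.

**Proposition 2.2** *Let $x_1,\dots,x_N\in C$, and let $b$ be as in Lemma 2.1. With $O(N(N+M)M^2)$ calls, one can partition $\{1,\dots,N\}$ into at most $(M+1)(M+2)$ classes such that $|f(x_k)-f(x_l)|\le2\varepsilon$ whenever $k$ and $l$ lie in the same class.*

*Proof* For $a,z\in C$, report that $z$ is *opposite* to $a$ if $\|g(a)+g(z)\|<\varepsilon$. Otherwise, apply Lemma 2.2 with $R=1$ and $\kappa=\delta=\varepsilon$. In case (i), report *below*; then $f(z)\le f(a)+\varepsilon$. In the remaining case, report *above*; then $f(z)\ge f(a)$. A report costs $O(M^2)$ calls.

Let $r_0=x_1$, and test against $r_0$ all points that have not yet served as $r_0$. Whenever one is reported above, make it the new $r_0$ and start again. The value $f(r_0)$ never decreases. After at most $N^2$ reports, every $x_k$ either has been reported opposite to the final $r_0$ or is known to satisfy $f(x_k)\le f(r_0)+\varepsilon$.

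Put $r_j=r_0+\frac jM(b-r_0)$. Test each point of the second kind against $r_1,\dots,r_M$ in turn, until a report other than "below" occurs. Assign labels as follows.

- If $x_k$ is reported above $r_j$, where $1\le j\le M$, its label is $j$. Then $f(r_j)\le f(x_k)\le f(r_{j-1})+\varepsilon\le f(r_j)+2\varepsilon$.
- If all reports are "below", its label is $0$. Then $f^*\le f(x_k)\le f^*+2\varepsilon$.
- If $x_k$ is reported opposite to $r_j$, where $0\le j\le M$, its label is the pair $(j,\lfloor M\langle g(r_j),x_k\rangle\rfloor)$.

For two points with the same label of the third type, (3) gives

$$f(x_k)-f(x_l)\le|\langle g(r_j),x_k-x_l\rangle|+\varepsilon\le2\varepsilon .$$

Since $\operatorname{diam}C\le1$, at most $(M+1)+(M+1)^2$ labels occur. □

## 3 The Algorithm

From now on, the following condition is in force.

**Assumption 3.1** Each $f_i:\mathbb R^n\to\mathbb R$ is essentially quasiconvex and $L$-Lipschitz, and can be called at any point of $\mathbb R^n$. The set $C$ is compact and convex, with diameter at most a known number $D$.

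After rescaling, we take $L=D=1$. Only directions are used, so $L$ need not be known. A subscript $i$ indicates that an object of Sect. 2 refers to $f_i$. With $\varepsilon=1/M$, set

$$\begin{gathered}N=2m(M+1)(M+2)+1,\qquad K=2mN,\qquad\gamma=\frac{\varepsilon^2}{4K},\\ T=(KM+1)(\gamma^{-2}+1),\qquad\delta=\frac\varepsilon T,\end{gathered}\tag{9}$$

and define $\mu$ by (7). Note that $\mu\le\gamma\le\varepsilon/2$.

A *test* with *target* $Y\subset\mathbb R^n$ is a procedure which, given $z\in C$, either accepts it or returns a unit vector $s$ with $\langle s,z-y\rangle\ge\mu$ for all $y\in Y$. We use two kinds.

- The test $\mathcal T_i(a)$ is given by Proposition 2.1 for $f_i$ and the current set $W_i$. Its target is $S_{f_i}(a)$.
- For $0<\|v\|\le K$, the test $\mathcal L(u,v)$ accepts $z$ if $\langle v,z-u\rangle\le-\varepsilon^2/4$, and otherwise returns $v/\|v\|$. Its target is $\{y:\langle v,y-u\rangle\le-\varepsilon^2/2\}$. It is a test because $\varepsilon^2/(4\|v\|)\ge\gamma\ge\mu$.

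A *search* with a list of tests is the following projected subgradient iteration of relaxation type [11]. Start from $z=x_0$. If all tests accept $z$, return it. Otherwise, replace $z$ by $P_C(z-\mu s)$, where $s$ is one of the returned vectors, and repeat. The search *fails* once it has made more than $\mu^{-2}$ steps.

**Lemma 3.1** *If some $y\in C$ belongs to all targets, then the search does not fail.*

*Proof* At each step, $\|P_C(z-\mu s)-y\|^2\le\|z-y\|^2-\mu^2$, and $\|x_0-y\|\le1$. □

The algorithm works in rounds and maintains two kinds of objects. A *mark* is a pair $(i,r)$ with $r\in C$. A *wall* is a triple $\omega=(i,e,c)$, where $e$ is a unit vector and $c\in C$ is its *anchor*. The current walls define the convex penalty

$$\pi(x)=\frac12\sum_\omega p_\omega(x)^2,\qquad p_\omega(x)=\big(\langle e,x-c\rangle-\varepsilon\big)_+ .$$

**Algorithm 3.1** Input: the subgradient oracles, the set $C$, a point $x_0\in C$ and an integer $M\ge1$.

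**Step 0:** For each $i$, compute $b_i$ by Lemma 2.1 and set $W_i=\emptyset$. Set $k=1$.

**Step 1:** Set $u=x_0$ and discard all marks and walls. For each $i$ and each $1\le l<k$, create the marks
$$\big(i,\ x_l+\tfrac jM(b_i-x_l)\big),\qquad j=0,\dots,M,$$
and, if $g_i(x_l)\ne0$, the two walls $(i,\pm g_i(x_l),b_i)$.

**Step 2:** For every wall $\omega=(i,e,c)$ with $p_\omega(u)>0$ and $\|g_i(u)-e\|>2\gamma$, replace the anchor $c$ by $u$.

**Step 3:** For each remaining mark $(i,r)$, search with $\mathcal T_1(u),\dots,\mathcal T_m(u),\mathcal T_i(r)$. As soon as a search returns a point $z$, delete that mark, set $u:=z$ and go to Step 2.

**Step 4:** If $\nabla\pi(u)\ne0$, search with $\mathcal T_1(u),\dots,\mathcal T_m(u),\mathcal L(u,\nabla\pi(u))$. If a point $z$ is returned, set $u:=u+\gamma(z-u)$ and go to Step 2.

**Step 5:** Set $x_k=u$. For each $i$, add to $W_i$ the point $x_k$ and the anchors of all walls with index $i$. Call round $k$ *free for $i$* if $g_i(x_k)\ne0$ and $p_\omega(x_k)<\varepsilon$ for all walls $\omega$ with index $i$. If $k<N$, set $k:=k+1$ and go to Step 1.

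**Step 6:** For each $i$, apply Proposition 2.2 to $f_i$ and $x_1,\dots,x_N$. In each class, strike out the first two rounds that are free for $i$, or all of them if there are fewer.

Output: $x_k$, for any round $k$ that has not been struck out.

**Remark 3.1** The marks replace function values, since the values at neighboring marks differ by at most $\varepsilon$. Step 3 makes $f_i$ nearly optimal below the height of $W_i$. Above this height, the tests may let $f_i$ increase substantially. That range is handled by Step 4, a conditional gradient step [5] for $\pi$. Step 2 ensures that a wall acts only where it agrees with the true normal.

## 4 Convergence Analysis

In this section, we show that the output is $8\varepsilon$-efficient. The set $W_i$ does not change during round $k$, and we denote its height by $H_i^k$. This number is nondecreasing in $k$. A change of $u$ in Step 3 or Step 4 is called a *move*. We begin with well-definedness.

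**Proposition 4.1** *All points $u$ belong to $C$, every round makes at most $T$ moves, and some round is not struck out.*

*Proof* Feasibility follows from the convexity of $C$. A round has at most $K$ walls and at most $mN(M+1)\le KM$ marks. On $C$, we have $0\le p_\omega\le1$, so $0\le\pi\le K/2$ and $\|\nabla\pi\|\le K$. Moreover, $\nabla\pi$ is $K$-Lipschitz. Hence, a move in Step 4 satisfies

$$\pi(u+\gamma(z-u))\le\pi(u)-\frac{\gamma\varepsilon^2}4+\frac{K\gamma^2}2=\pi(u)-\frac{K\gamma^2}2 .$$

Replacing an anchor increases $\langle e,c\rangle$ by more than $\varepsilon$, so it does not increase $\pi$. Therefore, at most $\gamma^{-2}$ consecutive moves come from Step 4. At most $KM$ moves come from Step 3, which gives the bound $T$. Finally, Step 6 strikes out at most $2m(M+1)(M+2)=N-1$ rounds. □

The next lemma describes what the marks achieve.

**Lemma 4.1** *Let $y\in C$ satisfy $F(y)\preceq F(x_k)$, and suppose that $f_i(y)\le f_i(x_l)$ for some $1\le l<k$. Then*

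$$\min\{f_i(x_k),H_i^k\}\le f_i(y)+2\varepsilon .$$

*Proof* The function $\bar f=\min\{f_i,H_i^k\}$ is quasiconvex. If $\mathcal T_i(u)$ accepts $z$, then $\bar f(z)\le f_i(u)+\delta$ and $\bar f(z)\le H_i^k$, so $\bar f(z)\le\bar f(u)+\delta$. The same bound holds on the segment $[u,z]$. Thus, every move of round $k$ raises $\bar f$ by at most $\delta$.

Among the marks running from $x_l$ to $b_i$, let $(i,r)$ be the last with $f_i(r)\ge f_i(y)$. If it is the final one, then $f_i(r)=f_i(b_i)\le f_i^*+\varepsilon$. Otherwise, the next mark lies within distance $\varepsilon$ and has value below $f_i(y)$. In both cases,

$$f_i(y)\le f_i(r)\le f_i(y)+\varepsilon.$$

For $u=x_k$, the point $y$ belongs to all targets of the search for $(i,r)$. Since the round ended at $x_k$, Lemma 3.1 shows that this mark had already been deleted. The move that deleted it produced a point $z$ with $\bar f(z)\le f_i(r)+\delta$, and fewer than $T$ moves followed. Hence, $\bar f(x_k)\le f_i(r)+T\delta\le f_i(y)+2\varepsilon$. □

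The walls provide an alternative. Either an objective is nearly optimal, or the recurrence of a normal direction brings its height close to the current value.

**Lemma 4.2** *The following assertions hold.*

(i) *If round $k$ is not free for $i$, then $f_i(y)\ge f_i(x_k)-\varepsilon$ for every $y\in C$ with $F(y)\preceq F(x_k)$.*

(ii) *If round $k<N$ is free for $i$, and $\rho(g_i(x_k),g_i(x_l))<\gamma$ for some $1\le l<k$ with $g_i(x_l)\ne0$, then $H_i^{k+1}\ge f_i(x_k)-4\varepsilon$.*

*Proof* All walls are taken in their state at the end of round $k$.

(i) If $g_i(x_k)=0$, the claim follows from (3). Otherwise, some wall with index $i$ has $p_\omega(x_k)\ge\varepsilon$. By Step 2, every wall $\omega=(j,e,c)$ with $p_\omega(x_k)>0$ satisfies $\|g_j(x_k)-e\|\le2\gamma$. For such a wall, (2) gives

$$\langle e,y-x_k\rangle\le f_j(y)-f_j(x_k)+2\gamma .$$

Multiply by $p_\omega(x_k)$ and sum. Since all differences $f_j(y)-f_j(x_k)$ are nonpositive and $2\gamma K=\varepsilon^2/2$, we obtain

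$$\langle\nabla\pi(x_k),y-x_k\rangle\le-\varepsilon\big(f_i(x_k)-f_i(y)\big)+\varepsilon^2/2 .$$

If $f_i(x_k)-f_i(y)>\varepsilon$, then $\nabla\pi(x_k)\ne0$, and $y$ belongs to all targets of the last search in Step 4. That search failed, which contradicts Lemma 3.1.

(ii) One of the two walls created from $x_l$, say $(i,e,c)$, has $\|g_i(x_k)-e\|<\gamma$. Since the round is free, $\langle e,x_k-c\rangle<2\varepsilon$. By (3),

$$f_i(x_k)\le f_i(c)+2\varepsilon+\gamma\le f_i(c)+3\varepsilon.\tag{10}$$

If $f_i(c)\le f_i(b_i)$, then $f_i(x_k)\le f_i^*+4\varepsilon\le H_i^{k+1}+4\varepsilon$.

Suppose that $f_i(c)>f_i(b_i)$. Then the anchor has been replaced at least once, so

$$\|g_i(c)-e\|>2\gamma,\qquad\langle e,c-b_i\rangle>\varepsilon.$$

By (2), $\langle g_i(c),c-b_i\rangle>0$. Hence, $g_i(c)\ne0$ and

$$\|g_i(c)+e\|\ge\langle g_i(c)+e,c-b_i\rangle>\varepsilon\ge2\gamma .$$

It follows that $\rho(g_i(c),e)>2\gamma$, and therefore $\rho(g_i(c),g_i(x_k))>\gamma$. So $c$ and $x_k$ form a bridge, and both are added to $W_i$. By (10), $H_i^{k+1}\ge f_i(x_k)-3\varepsilon$. □

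We can now prove the main result, which we state in the original scale.

**Theorem 4.1** *Let Assumption 3.1 hold, and let $M\ge1$ be an integer. For every choice of oracle answers, Algorithm 3.1 returns an $(8LD/M)$-efficient point of problem (1). It uses no function values, and its number of subgradient calls and projections is*

$$O\big(m^{38}M^{72}\log^2(2mM)\big),$$

*with an absolute implied constant.*

*Proof* Take $L=D=1$, and let $x_k$ be the output. Fix $i$, and let $y\in C$ satisfy $F(y)\preceq F(x_k)$. We show that $f_i(x_k)-f_i(y)\le8\varepsilon$.

If round $k$ is not free for $i$, this follows from Lemma 4.2(i). Otherwise, since $k$ was not struck out, its class for $f_i$ contains rounds $k_1<k_2<k$ that are free for $i$. By Proposition 2.2,

$$\min\{f_i(x_{k_1}),f_i(x_{k_2})\}\ge f_i(x_k)-2\varepsilon.\tag{11}$$

If $x_{k_1}$ and $x_{k_2}$ form a bridge, then $H_i^k\ge f_i(x_k)-2\varepsilon$. If they do not, Lemma 4.2(ii) applies to round $k_2$ and gives $H_i^k\ge f_i(x_{k_2})-4\varepsilon$. In both cases,

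$$H_i^k\ge f_i(x_k)-6\varepsilon.\tag{12}$$

If $f_i(y)>f_i(x_{k_1})$, the claim follows from (11). Otherwise, (12) and Lemma 4.1 yield

$$f_i(x_k)-6\varepsilon\le\min\{f_i(x_k),H_i^k\}\le f_i(y)+2\varepsilon,$$

as required.

It remains to count. Each of the $N$ rounds performs at most $(T+1)(KM+1)$ searches. A search has $O(\mu^{-2})$ steps, each with one projection and at most $m+1$ tests. Since $\#W_i\le N(2N+1)\le\gamma^{-2}$, a test costs $O(\gamma^{-2}\delta^{-2})$ calls. The remaining work is of lower order, so the total is

$$O\big(NTKM\cdot m\,\gamma^{-2}\delta^{-4}\Lambda^2\big).$$

By (9), $N=O(mM^2)$, $K=O(m^2M^2)$, $\gamma^{-1}=O(m^2M^4)$, $T=O(m^6M^{11})$ and $\delta^{-1}=O(m^6M^{12})$. Substitution gives the stated bound. □

When the level sets are bounded, walls and repeated rounds are unnecessary.

**Theorem 4.2** *Let Assumption 3.1 hold, and let $n\ge2$. Suppose that each set $\{x\in\mathbb R^n:f_i(x)\le f_i(x_0)+2LD/M\}$ has diameter at most $D$. Then, with $O(m^7M^{10}\log^2(2mM))$ calls and projections and no function values, one can find a $(2LD/M)$-efficient point $x$ such that $f_i(x)\le f_i(x_0)+LD/M$ for all $i$.*

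*Proof* Take $L=D=1$, $\gamma=1$ and $\delta=\varepsilon/(m(M+1))$, with $\mu$ as in (7). Let $a\in C$ satisfy $f_i(a)\le f_i(x_0)+\varepsilon$. In the proof of Proposition 2.1, use any unit vector $e$ orthogonal to $g_i(a)$. The value $R=3$ is not flat, since otherwise the given level set would contain both $a$ and $a+3e$. The rest of that proof therefore gives a test $\mathcal T_i(a)$ that costs $O(\delta^{-2})$ calls and accepts $z$ only if $f_i(z)\le f_i(a)+\delta$.

Start from $u=x_0$ with the marks $(i,x_0+\frac jM(b_i-x_0))$, $0\le j\le M$, and repeat Step 3 until all searches fail. By quasiconvexity, every mark $(i,r)$ has $f_i(r)\le f_i(x_0)+\varepsilon$. There are at most $m(M+1)$ moves, each raising $f_i$ by at most $\delta$. Hence, $f_i(u)\le f_i(x_0)+\varepsilon$ throughout, and all the tests are available.

Let $x$ be the final point, and let $y\in C$ satisfy $F(y)\preceq F(x)$. If $f_i(y)>f_i(x_0)$, then $f_i(x)\le f_i(y)+\varepsilon$. Otherwise, the proof of Lemma 4.1, with $f_i$, $x_0$ and $m(M+1)$ in place of $\bar f$, $x_l$ and $T$, gives $f_i(x)\le f_i(y)+2\varepsilon$. There are $O(m^2M^2)$ searches, each of cost $O(m\mu^{-2}\delta^{-2})$, which proves the bound. □

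## 5 Examples

The first example shows that the standard scalarizations cannot be solved under Assumption 3.1, even for convex objectives.

**Example 5.1** Let $C=[-1,1]$, $L=1$ and

$$f_1(x)=\max\{\alpha x,-\beta x\},\qquad f_2(x)=-x/2 .$$

For all $\alpha,\beta\in(0,1]$, the oracle may answer $\operatorname{sgn}x$ for $f_1$ and $-1$ for $f_2$ at every $x\in\mathbb R$. The unique solutions of three scalarizations are as follows.

| Problem over $C$ | $(\alpha,\beta)=(1,\frac14)$ | $(\alpha,\beta)=(\frac14,1)$ |
|---|---|---|
| $\min\ f_1(x)+f_2(x)$ | $0$ | $1$ |
| $\min\ \max_i\{f_i(x)-f_i(-1)\}$ | $0$ | $2/3$ |
| $\min\ \{f_2(x):f_1(x)\le f_1(-1)\}$ | $1/4$ | $1$ |

No number of calls distinguishes the two instances. Hence, none of these problems can be solved to arbitrary accuracy, and the order of $f_1(-1)$ and $f_1(1)$ cannot be determined.

The second example shows that the dependence on $\delta$ in Lemma 2.2 is optimal, even for norms in the plane.

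**Example 5.2** Let $a=(1,0)$ and $z=(0,1)$. Suppose that a deterministic procedure makes at most $q$ calls and then correctly asserts either $f(z)\le f(a)+\delta$ or $f(z)\ge f(a)$. We show that $q+1>1/(7\delta)$.

Answer each call by $x/\|x\|$, and by $0$ at the origin. Reflect the nonzero query points into the first quadrant, and let $\Theta$ consist of their polar angles together with $0$ and $\pi/2$. Define

$$\varphi(\theta)=\frac12\int_0^\theta\operatorname{dist}(t,\Theta)\,dt,\qquad0\le\theta\le\frac\pi2,$$

and extend $\varphi$ to an even $\pi$-periodic function. Then $\varphi'$ is $\frac12$-Lipschitz, $|\varphi'|\le\pi/8$ and $|\varphi|\le\pi^2/32$. So the functions $h_\pm=1\pm\varphi$ are positive and satisfy $h_\pm+h_\pm''>0$ almost everywhere. It follows that, in polar coordinates, $f_\pm=\frac12rh_\pm(\theta)$ are $1$-Lipschitz norms.

Since $\varphi'$ vanishes at the query angles, both norms are consistent with all answers. The set $\Theta$ divides $[0,\pi/2]$ into at most $q+1$ intervals, of lengths $\ell_j$. By the Cauchy–Schwarz inequality,

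$$f_+(z)-f_+(a)=f_-(a)-f_-(z)=\frac1{16}\sum_j\ell_j^2\ge\frac{\pi^2}{64(q+1)}>\frac1{7(q+1)} .$$

If $q+1\le1/(7\delta)$, the first assertion is false for $f_+$ and the second is false for $f_-$.

## 6 Conclusion and Outlook

For globally Lipschitz, essentially quasiconvex objectives on a compact convex set, the directions of exact Plastria subgradients suffice to compute an approximately Pareto efficient point, provided that they can be requested throughout the space. The number of calls is polynomial in the number of objectives and the inverse relative accuracy, and it does not depend on the dimension.

The result concerns the information needed to solve the problem, and its exponents are far too large for practical use. The classical dimension-free lower bound, already valid for one convex objective, has order $(LD/\eta)^2$ [12]. Determining the true exponent remains open. We also do not know whether polynomially many calls suffice when only feasible points may be queried, or whether the near-dominance in Theorem 4.2 can be achieved at polynomial cost without bounded level sets.
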